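# A Direct Construction of Stopped Singular Processes from Their Occupation Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmes and Stockbridge base their linear program for optimal stopping on an existence theorem: measures satisfying an adjoint equation are the occupation measures of a stopped singular process. We give a short proof that uses no stationary process, regeneration or change of measure. One convexity inequality produces an absorbed Markov chain, and one weak limit produces the process. The published statement needs three corrections, each forced by a counterexample. We assume the positive maximum principle, we count singular action at the stopping time, and we allow the martingale relation to omit a Lebesgue null set of times. The construction omits only those times that every solution must omit, and none under a standard conservativeness condition.

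**Key Words.** optimal stopping, singular martingale problem, occupation measure, linear programming, convex order.

**MSC Classifications.** 60G40, 60G44, 90C05.

## 1 Introduction

A diffusion that is reflected at a boundary, or displaced whenever it reaches one, obeys an equation such as

$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)+m(X(t-))\,d\xi(t), \tag{1}$$

in which the nondecreasing process $\xi$ may do all of its growing on a null set of times. Helmes and Stockbridge [5] recast the optimal stopping of such processes as a linear program. Its variables are two occupation measures and a stopping distribution, linked by an adjoint equation. Their main result [5, Theorem 2.4] asserts that every feasible triple comes from a stopped process.

The proof in [5], the only earlier one known to us, adds a second clock and a control that restart the process after it stops. It then invokes the Kurtz–Stockbridge theorem on stationary solutions of controlled singular martingale problems [8, Theorem 1.7], which has an approximation proof of its own. The cycles of the stationary process are analyzed with [7, Lemma 4.4], and one cycle is extracted by two averaging arguments and a change of measure.

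Our aim is to bypass all of this, including the theorem of [8]. The adjoint equation directly implies that two measures are in convex order. Strassen's theorem turns this into a transition function that decides at once where to move and whether the next step is regular, singular or final. The resulting chains converge along a subsequence to the required process. Beyond textbook probability, we use only Strassen's theorem in $\mathbb R^n$ and the Meyer–Zheng compactness criterion.

The theorem cannot be proved exactly as printed. We make three corrections, each justified by a counterexample in Section 4.

1. The generators must satisfy the positive maximum principle. This follows from the pre-generator hypothesis of [8], which the proof in [5] needs but its statement omits.
2. The singular integral runs over $[0,t\wedge\tau]$ rather than $[0,t\wedge\tau)$. Closed intervals are also used in the definition of the martingale problem and in Theorem 2.5 of [5].
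3. A deterministic null set of times may have to be omitted from the martingale relation. Ours is the smallest possible.

The state space remains an arbitrary complete separable metric space, the generators may be unbounded, and all three measures are recovered exactly.

Linear programs for stochastic control go back to Manne [10], and Cho and Stockbridge [2] treated stopping without a singular term. Sokolov [12] has recently studied the complementary question of making a stopping intensity Markovian when the process is already given. Several of our devices are borrowed. The convexity inequality and the implicit time step come from the proof of Echeverría's theorem ([3], [4, Theorem 4.9.17]). Compactification by test functions is used in [1, 8], and division of the generators by a weight in [8]. The treatment of unused singular mass is taken from [9, Section 1.2]. What we add is the application of these devices to the stopping equation itself, with a single transition function for both generators and the stopping decision.

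Section 2 contains the theorem, its proof and the linear program. Section 3 shows that the omitted set of times is minimal and gives conditions under which the printed conclusion holds word for word. Section 4 presents the counterexamples.

## 2 Stopped Processes and the LP Reformulation

### 2.1 Formulation of the stopped martingale problem

Let $E$ be a complete separable metric space and put $S=\mathbb R^+\times E$. We write $\overline C(E)$ for the bounded continuous functions, $\mathcal M(\cdot)$ for the finite Borel measures with the weak topology, $\mathcal P(\cdot)$ for the probability measures, and $\langle g,\mu\rangle=\int g\,d\mu$. Let $\widehat C^1$ be the space of $C^1$ functions $\gamma$ on $\mathbb R^+$ such that $\gamma$ and $\gamma'$ vanish at infinity. It is separable under the norm $\|\gamma\|+\|\gamma'\|$.

Let $A,B:\mathcal D\to C(E)$ be linear operators on a subspace $\mathcal D\subset\overline C(E)$. Fix $\nu_0\in\mathcal P(E)$ and put $\nu=\delta_0\times\nu_0$. On $\mathcal D_1=\{\gamma f:\gamma\in\widehat C^1,\ f\in\mathcal D\}$ define

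$$\tilde A[\gamma f]=\gamma Af+\gamma'f,\qquad \tilde B[\gamma f]=\gamma Bf.$$

Consider a filtration $\{\mathcal F_t\}$, a progressive $E$-valued process $X$, a finite stopping time $\tau$, and a random measure $\Gamma$ on $S\times[0,\infty)$ whose restriction to $S\times[0,t]$ is $\mathcal F_t$-measurable. Their *occupation measures* on $S$ are

$$\mu_0(C)=\mathbb E\int_0^\tau I_C(s,X(s))\,ds,\qquad \mu_1(C)=\mathbb E\,\Gamma(C\times[0,\tau]),\qquad \mu_2(C)=\mathbb P\{(\tau,X(\tau))\in C\}. \tag{2}$$

Call a triple $(\mu_0,\mu_1,\mu_2)\in\mathcal M(S)\times\mathcal M(S)\times\mathcal P(S)$ *admissible* if $Af\in L^1(\mu_0)$ and $Bf\in L^1(\mu_1)$ for all $f\in\mathcal D$.

We call $(X,\Gamma,\tau)$ a *stopped solution* for $(A,B,\nu_0)$, with *time set* $T\subset[0,\infty)$, if the triple (2) is admissible, the complement of $T$ is Lebesgue null, and for every $g\in\mathcal D_1$

$$M^g(t)=g(t\wedge\tau,X(t\wedge\tau))-\int_0^{t\wedge\tau}\tilde Ag(s,X(s))\,ds-\int_{S\times[0,t\wedge\tau]}\tilde Bg(z)\,\Gamma(dz\times dv) \tag{3}$$

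is an $\{\mathcal F_t\}$-martingale on $T\cup\{\infty\}$ with mean $\langle g,\nu\rangle$.

### 2.2 Conditions on the generators

**Condition 2.1**

i) *$1\in\mathcal D$ and $A1=B1=0$.*

ii) *For some countable set $\{f_k\}\subset\mathcal D$, every $(f,Af,Bf)$ with $f\in\mathcal D$ belongs to the bounded pointwise closure of the span of $\{(f_k,Af_k,Bf_k)\}$.*

iii) *$\mathcal D$ is an algebra that separates points.*

iv) *If $f\in\mathcal D$ attains its minimum at $x$, then $Af(x)\ge0$ and $Bf(x)\ge0$.*

Parts (i)–(iii) are the conditions of [5], and (iv) is the positive maximum principle. A pre-generator in the sense of [8] is a pointwise limit of operators $\lambda_n(x)\int(f(y)-f(x))\,q_n(x,dy)$ with $\lambda_n\geq0$ and $q_n$ a transition function, so it satisfies (iv).

**Example 2.2** *Reflecting diffusions.* Take $E=\mathbb R^d$ and let $\mathcal D$ be spanned by the constants and $C_c^2(\mathbb R^d)$. For continuous coefficients in (1), Condition 2.1 holds with $Af=\frac12\operatorname{tr}(\sigma\sigma^T\nabla^2f)+b\cdot\nabla f$ and $Bf=m\cdot\nabla f$. The domain and its boundary enter through the supports of the measures.

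Taking the mean of (3) at $t=\infty$ shows that the occupation measures of a stopped solution satisfy the adjoint equation

$$\langle\tilde Ag,\mu_0\rangle+\langle\tilde Bg,\mu_1\rangle=\langle g,\mu_2\rangle-\langle g,\nu\rangle,\qquad g\in\mathcal D_1. \tag{4}$$

Since $\gamma$ may decay arbitrarily slowly, the integrability in the definition of admissibility says only that the integrals in (4) exist. The main theorem is the converse.

**Theorem 2.3** *Assume Condition 2.1, and let $(\mu_0,\mu_1,\mu_2)$ be an admissible triple satisfying (4). Then there is a stopped solution $(X,\Gamma,\tau)$ for $(A,B,\nu_0)$ with these occupation measures. In particular, for all Borel functions $c_0,c_1,c_2$ on $S$ that are bounded below,*

$$\mathbb E\left[\int_0^\tau c_0(s,X(s))\,ds+\int_{S\times[0,\tau]}c_1(z)\,\Gamma(dz\times dv)+c_2(\tau,X(\tau))\right]=\sum_{i=0}^2\langle c_i,\mu_i\rangle. \tag{5}$$

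The proof uses the following two classical results.

**(S)** (Strassen [13, Theorem 8].) Let $\alpha,\beta$ be compactly supported finite measures on $\mathbb R^n$ with $\langle\varphi,\alpha\rangle\le\langle\varphi,\beta\rangle$ for all convex $\varphi:\mathbb R^n\to\mathbb R$. Then some transition function $Q$ satisfies $\alpha Q=\beta$ and $\int y'\,Q(y,dy')=y$ for $\alpha$-a.e. $y$.

**(MZ)** (A special case of Meyer and Zheng [11, Theorem 4].) Consider a uniformly bounded sequence of real càdlàg processes. Suppose each is, in its own filtration, a martingale plus an adapted process, and that the expected total variations on $[0,\infty)$ of the latter are bounded. Then a subsequence converges in distribution to a càdlàg process, for the topology of convergence in $e^{-t}dt$-measure.

**Proof of Theorem 2.3.** Write $L_0=\tilde A$, $L_1=\tilde B$ and $L_2=0$. Let $\mathcal A$ be the algebra spanned by $\mathcal D_1$ and the constants. The formulas $L_0g=\partial_sg+A[g(s,\cdot)]$ and $L_1g=B[g(s,\cdot)]$ extend the operators, and (4), to $\mathcal A$. If $g\in\mathcal A$ attains its minimum at $z$, then $\partial_sg(z)\ge0$, so $L_ig(z)\ge0$ for each $i$ by (iv).

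Put $\theta(s,x)=e^{-s}$ and let $\{\gamma_j\}$ be dense in $\widehat C^1$. Choose a countable set $\mathcal G=\{g_1,g_2,\dots\}\subset\mathcal D_1$ that is closed under multiplication and contains $\theta$ and all $\gamma_jf_k$. By (ii) and (iii) the $f_k$ separate the points of $E$, so $\mathcal G$ separates those of $S$.

*Step 1: A transition function.* Fix $n$ and let $F=(g_1,\dots,g_n)$. Define step lengths

$$h_i=\frac1{n(1+|L_iF|)}\quad(i=0,1),\qquad h_2=1,$$

and finite measures $m_i=h_i^{-1}\mu_i$. Let $m$ be the measure on $S\times\{0,1,2\}$ that equals $m_i$ on $S\times\{i\}$. Put

$$\eta=\nu+m_0+m_1,\qquad G(z,i)=F(z)-h_i(z)L_iF(z).$$

We claim that there is a transition function $P$ from $S$ to $S\times\{0,1,2\}$ with

$$\eta P=m,\qquad PG=F\quad\eta\text{-a.e.} \tag{6}$$

Take a closed ball containing the ranges of $F$ and $G$, and a polynomial $\varphi$ that is convex on it. For each $z$, the function $\varphi\circ F-\nabla\varphi(F(z))\cdot F$ belongs to $\mathcal A$ and is minimal at $z$. Hence $\nabla\varphi(F)\cdot L_iF\le L_i(\varphi\circ F)$, and by convexity

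$$\varphi(G(\cdot,i))\ \ge\ \varphi\circ F-h_i\,\nabla\varphi(F)\cdot L_iF\ \ge\ \varphi\circ F-h_i\,L_i(\varphi\circ F).$$

Integrate against $m_i$, sum over $i$, and apply (4) to $\varphi\circ F$:

$$\langle\varphi\circ G,m\rangle\ \ge\ \langle\varphi\circ F,\,m_0+m_1+\mu_2\rangle-\langle\varphi\circ F,\,\mu_2-\nu\rangle\ =\ \langle\varphi\circ F,\eta\rangle.$$

Every convex function on $\mathbb R^n$ is a uniform limit on the ball of such polynomials: mollify it, add $\epsilon|y|^2$, and approximate in $C^2$. So (S) gives a transition function $Q$ for $\alpha=\eta\circ F^{-1}$ and $\beta=m\circ G^{-1}$. Let $R(y,\cdot)$ be the conditional distribution under $m$ given $G=y$. Then $P(z,\cdot)=\int Q(F(z),dy)\,R(y,\cdot)$ satisfies (6).

*Step 2: The absorbed chain.* Let $Z_0$ have law $\nu$. Draw $(Z_{k+1},J_{k+1})$ from $P(Z_k,\cdot)$ until the first index $N\geq1$ with $J_N=2$, and keep the chain constant afterwards.

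Let $\pi_k(C)$ be the expected number of visits to $C$ at steps $1,\dots,k\wedge N$. Then $\pi_0=0$ and

$$\pi_{k+1}=\big(\nu+\pi_k(\cdot\times\{0,1\})\big)P.$$

Since $\eta P=m$, the usual induction for Green measures gives $\pi_k\le m$. Thus $\mathbb EN<\infty$, the chain a.s. makes no transition from the null set in (6), and

$$\mathbb E\sum_{k\le N:\,J_k=i}h_i(Z_k)\,\delta_{Z_k}\le\mu_i,\qquad i=0,1,2. \tag{7}$$

For $i=2$ both sides are probability measures, so $Z_N$ has law $\mu_2$.

Let $g\in\{g_1,\dots,g_n\}$ and $d_k=h_{J_k}(Z_k)L_{J_k}g(Z_k)$. Then $|d_k|\le1/n$, and by (7)

$$\mathbb E\sum_k|d_k|\le C_g:=\langle|L_0g|,\mu_0\rangle+\langle|L_1g|,\mu_1\rangle.$$

By (6), $U_k=g(Z_k)-\sum_{j=1}^kd_j$ is a martingale with mean $\langle g,\nu\rangle$. Its increments satisfy

$$\begin{aligned}\mathbb E(U_k-U_{k-1})^2&=\mathbb E(g(Z_k)-d_k)^2-\mathbb Eg(Z_{k-1})^2\\&\le\mathbb Eg(Z_k)^2-\mathbb Eg(Z_{k-1})^2+(2\|g\|+1)\,\mathbb E|d_k|.\end{aligned}$$

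Summing gives a bound that does not depend on $n$:

$$\sup_k\mathbb EU_k^2\le\|g\|^2+(2\|g\|+1)C_g. \tag{8}$$

Now let only the steps labelled $0$ take time. Set

$$t_k=\sum_{j\le k:\,J_j=0}h_0(Z_j),\qquad\tau_n=t_N,\qquad\kappa(t)=N\wedge\inf\{k:t_k>t\},\qquad Y_n(t)=Z_{\kappa(t)},$$

$$\Gamma_n^0(dz\times dv)=I_{\{v<\tau_n\}}\,\delta_{Y_n(v)}(dz)\,dv,\qquad\Gamma_n^1=\sum_{k:\,J_k=1}h_1(Z_k)\,\delta_{(Z_k,t_k)}.$$

Then $Y_n=Z_N$ on $[\tau_n,\infty)$, and (7) reads

$$\mathbb E\,\Gamma_n^i(\cdot\times\mathbb R^+)\le\mu_i,\qquad i=0,1. \tag{9}$$

Each $\kappa(t)$ is a stopping time for the chain, so $U_{\kappa(t)}$ is a martingale in $t$ obeying the bound (8). The process

$$M_n^g(t)=g(Y_n(t))-\sum_{i=0}^1\int_{S\times[0,t]}L_ig\,d\Gamma_n^i \tag{10}$$

differs from $U_{\kappa(t)}$ only by the unfinished part of step $\kappa(t)$, hence by at most $1/n$.

*Step 3: The limit.* The map $z\mapsto(g_k(z))_{k\geq1}$ is a continuous injection of $S$ into a countable product of compact intervals. Let $K$ be the closure of its range. By the Lusin–Souslin theorem we may identify $S$, with its Borel sets, with a Borel subset of $K$. Each $g\in\mathcal G$ extends continuously to $K$ as a coordinate. Set $L_ig=0$ off $S$.

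Let $L^0(K)$ be the Polish space of $K$-valued paths under convergence in $e^{-t}dt$-measure. The triples $(Y_n,\tau_n,\Gamma_n^1)$ are tight in $L^0(K)\times\mathbb R^+\times\mathcal M(K\times[0,\infty])$. For the last two entries this follows from (9) and Markov's inequality. For the first, apply (MZ) to each coordinate $g(Y_n(t))=U_{\kappa(t)}+\sum_{j\le\kappa(t)}d_j$; this also shows that limit points are càdlàg.

Passing to a subsequence and using Skorokhod's representation, assume that the triples converge a.s. to $(Y,\tau,\Gamma^1)$. Then $Y$ is constant on $[\tau,\infty)$, and $Y(\tau)=\lim Y_n(\tau_n)$ has law $\mu_2$. The measure $\Gamma^1$ is carried by $K\times[0,\tau]$, and $\Gamma_n^0$ converges weakly to $\Gamma^0=I_{\{v<\tau\}}\delta_{Y(v)}(dz)\,dv$. Fatou's lemma, applied in (9) to nonnegative functions in $C(K)$, gives

$$\mu_i':=\mathbb E\,\Gamma^i(\cdot\times\mathbb R^+)\le\mu_i,\qquad i=0,1. \tag{11}$$

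In particular, both $\Gamma^i$ are a.s. carried by $S\times[0,\tau]$.

For $g\in\mathcal G$, define $\overline M^g$ by (10) with $Y,\Gamma^i$ in place of $Y_n,\Gamma_n^i$. This process is right continuous, and $\sup_t|\overline M^g(t)|$ is integrable by (11). Put

$$O(t)=\big(Y(t),\,t\wedge\tau,\,\Gamma^1(\cdot\times[0,t])\big),\qquad\mathcal F_t=\bigcap_{r>t}\sigma(O(v):v\le r),$$

and define $O_n$ likewise. Then $\tau$ is an $\{\mathcal F_t\}$-stopping time, and $Y$, $\Gamma^i$ and $\overline M^g$ are adapted.

Along a further subsequence, Fubini's theorem gives a set $T_0$ with null complement such that, for $t\in T_0$, a.s. $Y_n(t)\to Y(t)$ and $\Gamma^1(K\times\{t\})=0$. For such $t$ we have a.s. $O_n(t)\to O(t)$ and

$$\int_{K\times[0,t]}u\,d\Gamma_n^i\to\int_{K\times[0,t]}u\,d\Gamma^i,\qquad u\in C(K).$$

This convergence holds in probability for every $u\in L^1(\mu_i)$. Indeed, $C(K)$ is dense in $L^1(\mu_i)$, and by (9) and (11) replacing $u$ with $u'$ changes either side by at most $\langle|u-u'|,\mu_i\rangle$ in mean. Therefore $M_n^g(t)\to\overline M^g(t)$ in probability, and in $L^1$ by (8).

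Let $r<t$ lie in $T_0$, and let $H(O)$ be a bounded continuous function of finitely many values $O(v)$ with $v\in T_0\cap[0,r]$. Since $H(O_n)$ is determined by the chain up to step $\kappa(r)$,

$$\big|\mathbb E[(M_n^g(t)-M_n^g(r))H(O_n)]\big|\le2\|H\|/n.$$

In the limit, $\overline M^g$ is a martingale on $T_0$ for the natural filtration of $O$, with mean $\langle g,\nu\rangle$. By right continuity and domination it is an $\{\mathcal F_t\}$-martingale on $[0,\infty]$.

*Step 4: Identification.* We first identify the time coordinate. For $j=1,2$ we have $L_0\theta^j=-j\theta^j$ and $L_1\theta^j=0$. With $V(t)=e^{t\wedge\tau}\theta(Y(t))$, integration by parts gives

$$d(V^j)(t)=e^{j(t\wedge\tau)}\,d\overline M^{\theta^j}(t).$$

So $V$ and $V^2$, which are bounded on finite intervals, are martingales with mean $1$. Hence $V\equiv1$ a.s. Whenever $Y(t)\in S$, its time coordinate is therefore $t\wedge\tau$.

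Next we identify the measures. Subtracting the identity $\mathbb E\overline M^g(\infty)=\langle g,\nu\rangle$ from (4) gives

$$\langle L_0g,\mu_0-\mu_0'\rangle+\langle L_1g,\mu_1-\mu_1'\rangle=0,\qquad g\in\mathcal G.$$

For $g=\theta$ this says $\langle\theta,\mu_0-\mu_0'\rangle=0$, so $\mu_0'=\mu_0$ by (11). The nonnegative measure $\rho=\mu_1-\mu_1'$ thus annihilates $L_1g$ for all $g\in\mathcal G$. Put $\Gamma=\Gamma^1+\rho\times\delta_0$. This measure has occupation measure $\mu_1$, and using it in place of $\Gamma^1$ changes no $\overline M^g$.

Let $X(t)$ be the $E$-coordinate of $Y(t)$ when $Y(t)\in S$, and a fixed point of $E$ otherwise. Then $X$ is progressive and (2) holds, which gives (5). Since $\mu_0$ and $\mu_2$ are carried by $S$, the set

$$T=\{t:\ Y(t)\in S\text{ a.s.}\}$$

has null complement. For $t\in T\cup\{\infty\}$ and $g\in\mathcal G$ we have $M^g(t)=\overline M^g(t)$ a.s.

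It remains to pass from $\mathcal G$ to $\mathcal D_1$. For $t\in T$, the identities $M^g(t)=\mathbb E[M^g(\infty)\mid\mathcal F_t]$ and $\mathbb EM^g(\infty)=\langle g,\nu\rangle$ are linear in $(g,L_0g,L_1g)$. By (2) they are preserved under dominated convergence. They therefore extend from $\gamma_jf_k$ to $\gamma f_k$ by density, and then to every $\gamma f$ by (ii). $\square$

**Remark 2.4** Continuity of $Af$ and $Bf$ was not used. Part (iv) was needed for $A$ only at $\mu_0$-almost every point, and for $B$ only at $\mu_1$-almost every point. Part (ii) may be imposed instead on $(f,Af/\psi_A,Bf/\psi_B)$, for any weights $\psi_A,\psi_B\geq1$ with $\psi_A\in L^1(\mu_0)$ and $\psi_B\in L^1(\mu_1)$.

The linear programming equivalence [5, Theorem 2.5] now follows for stopped solutions, with time-dependent costs allowed.

**Theorem 2.5** *Assume Condition 2.1, and let $c_0,c_1,c_2$ be Borel and bounded below. The infimum of the left side of (5) over stopped solutions for $(A,B,\nu_0)$ equals the value of the linear program*

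$$\begin{array}{ll}\text{Min.}&\langle c_0,\mu_0\rangle+\langle c_1,\mu_1\rangle+\langle c_2,\mu_2\rangle\\ \text{S.t.}&(\mu_0,\mu_1,\mu_2)\text{ is admissible and satisfies (4).}\end{array}$$

*One problem has a minimizer if and only if the other does.*

**Proof.** The map (2) sends stopped solutions to feasible triples and preserves the cost. By Theorem 2.3 it is onto. $\square$

## 3 Conservative and Reflecting Processes

This section compares Theorem 2.3 with the printed statement. Nothing in it is needed for the proof above.

**Proposition 3.1** *The solution in Theorem 2.3 can be chosen with the following properties.*

(a) *Its time set $T$ contains the time set of every stopped solution with the same occupation measures.*

(b) *If $\mu_1(\{0\}\times E)=0$, then $0\in T$ and $X(0)$ has law $\nu_0$.*

(c) *If there are compactly supported $u_j\in\mathcal D$ with $(u_j,Au_j,Bu_j)\to(1,0,0)$ boundedly and pointwise, then $T=[0,\infty)$. This includes every compact $E$.*

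(d) *If there are $w_j\in\mathcal D$ with $\|w_j\|\to0$ and $Bw_j\ge1$ $\mu_1$-a.e., then a.s. $\Gamma(S\times\{t\})=0$ for all $t$.*

*When the hypotheses of both (c) and (d) hold, the conclusion of [5, Theorem 2.4] holds as printed.*

**Proof.** Include the functions $\theta u_j$ and $\theta w_j$ in $\mathcal G$ when they are given. By the Stone–Weierstrass theorem, $\mathcal G$ determines probability measures on $K$.

(a) Take another solution with time set $T'$, and put $Y'(t)=(t\wedge\tau',X'(t\wedge\tau'))$. For $g\in\mathcal G$ and $r\geq0$,

$$\int_0^r\mathbb Eg(Y'(t))\,dt=\langle I_{\{s\le r\}}\,g,\mu_0\rangle+\langle(r-s)^+g,\mu_2\rangle=\int_0^r\mathbb Eg(Y(t))\,dt.$$

The two outer integrands therefore agree a.e. The last is right continuous, and by (3) the first coincides on $T'$ with a right continuous function. So they agree throughout $T'$. For $t\in T'$, $Y(t)$ thus has the law of $Y'(t)$, and $t\in T$.

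(b) Applying (4) to $e^{-\lambda s}g$, with $g\in\mathcal G$ and $\lambda>0$, gives

$$\mathbb E\int_0^\infty\lambda e^{-\lambda t}g(Y(t))\,dt=\langle g,\nu\rangle+\sum_{i=0}^1\langle e^{-\lambda s}L_ig,\mu_i\rangle.$$

Neither $\mu_0$ nor $\mu_1$ charges $\{0\}\times E$. Letting $\lambda\to\infty$ shows that $Y(0)$ has law $\nu$.

(c) For $\epsilon>0$ the set $\{|\theta u_j|\ge\epsilon\}$ is compact in $S$, so the extension of $\theta u_j$ vanishes on $K\setminus S$. Hence $\theta u_j\to\theta I_S$ boundedly on $K$. Let $j\to\infty$ in $\mathbb E\overline M^{\theta u_j}(t)=\langle\theta u_j,\nu\rangle$ and compare with $\mathbb E\overline M^\theta(t)=1$. This gives $\mathbb E[\theta(Y(t))\,I_{\{Y(t)\notin S\}}]=0$. Since $\theta(Y(t))=e^{-(t\wedge\tau)}>0$, we get $t\in T$.

(d) Complete the filtration. A martingale's jump at a bounded predictable time $\sigma>0$ has mean zero. Applied to $\overline M^{\theta w_j}$, this yields

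$$\mathbb E\int_{S\times\{\sigma\}}\theta\,d\Gamma\le\mathbb E\int_{S\times\{\sigma\}}\theta\,Bw_j\,d\Gamma\le2\|w_j\|\to0.$$

The same bound holds for $\sigma=0$, because $\mathbb E\overline M^{\theta w_j}(0)=\langle\theta w_j,\nu\rangle$. Thus $\Gamma$ charges no predictable time, and its compensator [6, Theorem II.1.8] has no atoms in time. The compensator is carried by $S\times[0,\tau]$ and has the same occupation measure as $\Gamma$. Substituting it for $\Gamma$ changes (3) by a martingale of mean zero. $\square$

For the three reduced lookback models of [5], take $E=\mathbb R$ (times the finite set of regimes), $\mathcal D$ as in Example 2.2, $Bf=f'$, and $\mu_1$ carried by the reflection point $x_*$. Part (c) applies with $u_j(x)=\chi(x/j)$, where $\chi\in C_c^2$ equals $1$ near $0$. Part (d) applies with $w_j(x)=(x-x_*)\chi(j(x-x_*))$.

## 4 Counterexamples to the Printed Statement

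Each example satisfies Condition 2.1(i)–(iii) and (4). The last two also satisfy (iv).

**Example 4.1** *A negative jump rate.* Let $E=\{0,1\}$, let $\mathcal D$ consist of all functions, and take $B=0$, $Af(0)=f(0)-f(1)$ and $Af(1)=0$. The laws $p_s=\frac12e^s\delta_0+(1-\frac12e^s)\delta_1$ satisfy $\frac d{ds}\langle f,p_s\rangle=\langle Af,p_s\rangle$ on $[0,\log2]$. So (4) holds with

$$\nu_0=p_0,\qquad\mu_0=I_{\{s\le\log2\}}\,ds\,p_s(dx),\qquad\mu_1=0,\qquad\mu_2=\delta_{(\log2,\,0)}.$$

For $g=e^{-s}I_{\{0\}}(x)$ we have $\tilde Ag=0$. A solution would make $e^{-t}I_{\{X(t)=0\}}$, $t<\log2$, a martingale with constant terminal value $\frac12$. This is impossible, since it never equals $\frac12$. Thus (iv) cannot be dropped.

**Example 4.2** *A jump at the stopping time.* With the same $E$ and $\mathcal D$, take $A=0$, $Bf(0)=f(1)-f(0)$ and $Bf(1)=0$. Equation (4) holds with

$$\nu_0=\delta_0,\qquad\mu_0=I_{\{s\le1\}}\,ds\,\delta_0(dx),\qquad\mu_1=\delta_{(1,0)},\qquad\mu_2=\delta_{(1,1)}.$$

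Suppose (2) and (3) held with half-open intervals, and take $g=\gamma I_{\{1\}}$ with $\gamma(1)=1$. Then $\tau=1$, and $\mathbb EM^g(t)=-\mathbb E\,\Gamma(S\times[0,t))$ for a.e. $t<1$. This tends to $-1$ as $t\uparrow1$, whereas $\mathbb EM^g(t)=0$ for $t\geq1$. Thus the endpoint must be included.

**Example 4.3** *A flow through infinity.* Let $E=\mathbb R$, and let $\mathcal D$ consist of the functions $f=\phi\circ\arctan$ with $\phi$ smooth and $\pi$-periodic. Take $Af=(1+x^2)f'$ and $B=0$. Let $\mu_0$ be the image of Lebesgue measure on $[0,\pi]\setminus\{\pi/2\}$ under $s\mapsto(s,\tan s)$, and take $\nu_0=\delta_0$, $\mu_1=0$ and $\mu_2=\delta_{(\pi,0)}$. Then (4) is the fundamental theorem of calculus for $\gamma\phi$.

Any solution has $\tau=\pi$ and $X(s)=\tan s$ for a.e. $s<\pi$, so $M^{\gamma f}(\infty)=\gamma(0)\phi(0)$. The martingale relation at $t=\pi/2$ would force $f(X(\pi/2))=\phi(\pi/2)$. For $\phi=\cos^2$ this reads $1/(1+X(\pi/2)^2)=0$. Thus every solution must omit the time $\pi/2$.
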